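# Penalty-independent criteria for existence and uniqueness of threshold equilibria in a spider Brownian motion stopping game

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $N$-player stopping game of Hobson and Liu, in which each player controls one ray of a spider Brownian motion and pays a positive penalty for stopping. For linear payoffs, they showed that a system of $N$ inequalities guarantees a subgame-perfect Nash equilibrium (SPNE) in square-root thresholds. We prove that under the same inequalities this is the only SPNE, even if strategies may be history dependent and randomised.

We then show that these inequalities are necessary and sufficient for there to be exactly one square-root SPNE for every vector of penalties. We also find the strictly weaker condition which is necessary and sufficient for there to be at least one for every vector of penalties. If the weaker condition fails then, for an open set of penalties, there is no SPNE which avoids stopping at the vertex. These results extend to a class of non-linear payoffs. For general payoffs with a unimodality property, we weaken the hypotheses of their existence theorem.

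## 1 Introduction

Our aim is to determine how far the existence theorem of Hobson and Liu [12] for a multi-player stopping game extends, and whether the equilibrium it produces is the only one.

The game grows out of the problem of maximising $\mathbb E[B_\tau/(1+\tau)]$ for a Brownian motion $B$, which is solved by a square-root boundary (Shepp [19], Ekström and Wanntorp [8]). In [12] the Brownian motion is replaced by a spider Brownian motion with $N$ rays, chosen with probabilities $p_1,\dots,p_N$, and Player $j$ controls Ray $j$. If she stops at time $t$, at distance $z\sqrt{1+t}$ from the vertex, then Player $i$ receives $\mathcal G^i_j(z)/\sqrt{1+t}$. The leading example is
$$\mathcal G^i_j(z)=Q^i_jz-\alpha_i\delta_{ij},\qquad Q^i_i>0,\quad Q^i_j<0\ \ (j\ne i),\quad \alpha_i>0,$$
where $\alpha_i$ is a penalty for stopping.

The main result of [12], Theorem 3.8, gives sufficient conditions for an SPNE in square-root thresholds. For linear payoffs (their Theorem 3.9) these follow from
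$$s_i:=\sum_{j=1}^Np_jQ^i_j\ge0,\qquad 1\le i\le N. \tag{1}$$
Uniqueness is proved there only for a symmetric two-player game, and only among symmetric square-root profiles.

Our main result, Theorem 3.4, covers linear payoffs and the non-linear payoffs of Assumption 2. It divides these games into three classes, by means of (1) and an explicit set $\mathcal C\subset(0,\infty)^N$ which does not depend on the penalties.

- If (1) holds then for every $\alpha$ there is exactly one SPNE among all history-dependent, randomised strategies.
- If (1) fails and $\mathcal C\neq\emptyset$ then a square-root SPNE exists for every $\alpha$, and for an open set of $\alpha$ there are at least two.
- If (1) fails and $\mathcal C=\emptyset$ then, for an open set of $\alpha$, no SPNE avoids stopping at the vertex. In particular there is no threshold equilibrium, whatever the shape of the thresholds.

All three cases occur for linear payoffs. Thus (1) is the exact condition for uniqueness of the square-root SPNE at all penalties, but it is not needed for existence.

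These criteria concern all penalties at once. For a single vector $\alpha$ we give a finite system which characterises the square-root SPNE, and a sufficient condition for existence which is weaker than (1). We do not study the existence of equilibria which stop at the vertex.

Nash equilibria from a fixed starting point were constructed, under order conditions on the payoffs, by Hamadène and Zhang [11] and, for several players, by Hamadène and Hassani [10]. For two players and a linear diffusion, De Angelis et al. [5] give conditions for uniqueness among threshold strategies. The closest uniqueness result to ours is that of Martyr and Moriarty [15]. They assume a contraction condition on the best responses of two players, and obtain uniqueness among hitting times of closed subsets of prescribed intervals. Décamps et al. [6] and Christensen and Schultz [3] prove existence of randomised Markov equilibria in two-player wars of attrition. Christensen and Oliú [2] construct randomised equilibria in symmetric multi-player preemption games.

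Several of our tools are borrowed. The tangent construction goes back to Dayanik and Karatzas [4]; for optimal stopping on spiders see [13, 14]. The first-order equations and the square-root verification argument are those of [12], and our strategies follow Riedel and Steg [18]. Iterated elimination of intervals of strategies is familiar from Moulin [17] and Milgrom and Roberts [16], and is used in a dynamic game by Burdzy et al. [1]. We compare thresholds by ratios, as in Thompson's metric [20].

The new steps are a comparison argument which confines an arbitrary SPNE between square-root boundaries, a scale in which best responses contract under (1), and an analysis of small penalties which gives the converse statements.

The paper is organised as follows. Section 2 treats general payoffs: we characterise the square-root SPNE, extend the existence theorem of [12], and bound all other equilibria. In Section 3 we prove the main theorem and apply it to linear payoffs.

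## 2 The $N$-player game with general payoffs

### 2.1 Game formulation

Fix $N\ge2$ and a strictly positive probability vector $p$. Let $(R,\Theta)$ be a spider Brownian motion relative to a filtration $(\mathcal F_t)$ satisfying the usual conditions, started at an arbitrary time and place. Here $R$ is the distance from the vertex and $\Theta$ is the label of the ray, with $\Theta=0$ at the vertex. The filtration may contain additional public signals.

Write $dR=dW+dL$, where $W$ is a Brownian motion and $L$ is the local time at the vertex, and set $Z_t=R_t/\sqrt{1+t}$. We use two standard path properties.

**(P1)** The process $(Z,\Theta)$ visits every point at arbitrarily large times. Indeed, in the clock $\log(1+t)$, $Z$ is the modulus of an Ornstein–Uhlenbeck process, and the rays of its excursions are chosen independently.

**(P2)** If $\rho$ is a finite stopping time, then $Z$ exceeds $Z_\rho$ at times arbitrarily close to $\rho$ from the right.

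The Freidlin–Sheu formula [9] gives $d(R\mathbb I_{\{\Theta=j\}})=\mathbb I_{\{\Theta=j\}}dW+p_j\,dL$. Suppose $f_1,\dots,f_N$ are $C^1$ and piecewise $C^2$ on $[0,\infty)$, with a common value at zero. Then $M_t=f_{\Theta_t}(Z_t)/\sqrt{1+t}$ satisfies
$$dM_t=\frac{f_{\Theta_t}'(Z_t)}{1+t}\,dW_t+\frac{(\mathcal Af_{\Theta_t})(Z_t)}{2(1+t)^{3/2}}\,dt+\frac{\sum_jp_jf_j'(0)}{1+t}\,dL_t, \tag{2}$$
where $\mathcal Af=f''-zf'-f$. The equation $\mathcal Af=0$ is solved by $\phi$ and $\psi$, where
$$\phi(z)=e^{z^2/2},\qquad y(z)=\int_0^ze^{-v^2/2}dv,\qquad \psi=\phi y .$$

Let $V_1,\dots,V_N$ be independent uniform random variables, independent of $\mathcal F_\infty$. Martingale arguments take place in the filtration enlarged by all of them.

A *subgame* is a finite $(\mathcal F_t)$-stopping time $\rho$. A *rule* for Player $i$ in this subgame is a stopping time $\tau_i\ge\rho$ of the augmentation of $(\mathcal F_t\vee\sigma(V_i))$, with $\Theta_{\tau_i}\in\{0,i\}$ when $\tau_i<\infty$. Its survival process is the right-continuous version of $\mathbb P(\tau_i>t\mid\mathcal F_\infty)$.

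A *strategy* specifies a rule $\tau_i^\rho$ in every subgame, such that the survival processes satisfy
$$\Lambda^{i,\rho}_t=\Lambda^{i,\rho}_{\rho'-}\,\Lambda^{i,\rho'}_t\qquad\text{for all }t\ge\rho',\text{ a.s., whenever }\rho\le\rho'. \tag{3}$$

The game ends at $\tau=\min_j\tau_j$, and Player $i$ receives $\Pi_i=\mathcal G^i_k(Z_\tau)/\sqrt{1+\tau}$. Here $k=i$ if $\tau_i=\tau$, and otherwise $k$ is the least index with $\tau_k=\tau$. Ties are possible only at the vertex. If $\tau=\infty$ then $\Pi_i=0$.

**Definition 2.1.** A profile of strategies is an *SPNE* if, in each subgame $\rho$, the rule $\tau_i^\rho$ maximises $\mathbb E[\Pi_i\mid\mathcal F_\rho]$ against $(\tau_j^\rho)_{j\neq i}$, for every $i$. It *avoids the vertex* if, in each subgame, the game almost surely does not end at the vertex. It is a *square-root SPNE* with thresholds $b\in(0,\infty)^N$ if $\tau_i^\rho=H_i^{b_i}(\rho)$ for all $i$ and $\rho$, where
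$$H_i^x(\rho)=\inf\{t\ge\rho:\Theta_t=i,\ Z_t\ge x\}.$$

Rules which agree almost surely are identified. By the strong Markov property, the threshold equilibria of [12] are SPNE in this sense.

Stopping at the vertex is allowed in the two-player game of [12], but excluded in their formal $N$-player definition. Our proofs apply under either convention.

### 2.2 The optimal stopping problem for Player $i$

Write $\mathcal G_i=\mathcal G^i_i$ and define
$$h_i(z)=\mathcal G_i'(z)-z\mathcal G_i(z),\qquad a_i=\mathcal G_i/\phi-h_iy .$$
Then $(\mathcal G_i/\phi)'=h_i/\phi$, $\mathcal A\mathcal G_i=h_i'$ and $a_i'=-h_i'y$.

**Assumption 1.** For each $i$:

1. Each $\mathcal G^i_j$ is continuous on $(0,\infty)$ and $\mathcal G^i_j/\phi$ is bounded. We set $\mathcal G^i_j(0)=\limsup_{z\downarrow0}\mathcal G^i_j(z)$.
2. $\mathcal G_i\in C^1[0,\infty)\cap C^2(0,\infty)$, and there is $\hat z_i>0$ with $h_i'>0$ on $(0,\hat z_i)$ and $h_i'<0$ on $(\hat z_i,\infty)$.
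3. There is $\hat b_i>\hat z_i$ such that $h_i(\hat b_i)\le0$, $\mathcal G_i\ge0$ on $[\hat b_i,\infty)$, $a_i(\hat b_i)>\mathcal G_i(0)$, and $a_i(\hat b_i)\phi\ge\mathcal G^i_j$ for $j\ne i$.

This assumption is in force throughout Section 2. By (2), $\phi(Z_t)/\sqrt{1+t}$ is a positive supermartingale, so all payoffs are integrable.

**Remark 2.2.** Suppose that part 2 holds, that $\mathcal G_i$ is non-decreasing, and that $h_i$ has a root $\hat b_i>\hat z_i$. Suppose also that, for $j\ne i$, $\mathcal G^i_j$ is continuous on $(0,\infty)$ with $-C\phi\le\mathcal G^i_j\le0$.

Then Assumption 1 holds. Indeed $h_i(0)\ge0$, so $\mathcal G_i/\phi$ has a strict global maximum at $\hat b_i$. The maximum value is $a_i(\hat b_i)=\mathcal G_i'(\hat b_i)/(\hat b_i\phi(\hat b_i))\ge0$, and $\mathcal G_i\ge0$ beyond $\hat b_i$ by monotonicity. In particular, the hypotheses of [12, Theorem 3.8] imply Assumption 1.

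The solution of $\mathcal Af=0$ which is tangent to $\mathcal G_i$ at $x$ is $T_i^x=a_i(x)\phi+h_i(x)\psi$. For $x\ge0$, $z>0$ and $d\in(0,\infty)^N$, set
$$B^i_j(x,z)=\frac{\mathcal G^i_j(z)-a_i(x)\phi(z)}{\psi(z)},\qquad F_i(x,d)=p_ih_i(x)+\sum_{j\ne i}p_jB^i_j(x,d_j).$$
Also set $\mathcal E_i(d)=\sum_{j\neq i}p_j/y(d_j)$. Neither $F_i$ nor $\mathcal E_i$ depends on $d_i$.

**Lemma 2.3.**

1. There is $\beta_i\in(\hat z_i,\hat b_i)$ such that $a_i<\mathcal G_i(0)$ on $(0,\beta_i)$ and $a_i>\mathcal G_i(0)$ on $(\beta_i,\infty)$. Moreover $h_i(\beta_i)>h_i(0)$.
2. If $x>\hat z_i$ then $T_i^x\ge\mathcal G_i$ on $[\hat z_i,x]$. If $x\ge\beta_i$ this holds on $[0,x]$, and if $x>\beta_i$ the inequality is strict on $[0,x)$.
3. $F_i(\cdot,d)$ is strictly decreasing on $[\hat z_i,\infty)$, and $F_i(\hat b_i,d)\le0$.

*Proof.* The function $a_i$ starts at $\mathcal G_i(0)$, decreases strictly up to $\hat z_i$, and increases strictly thereafter. With Assumption 1 this gives the existence of $\beta_i$, and part 3.

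For $x>\hat z_i$ let $\Delta=(T_i^x-\mathcal G_i)/\phi$. Then $\Delta(0)=a_i(x)-\mathcal G_i(0)$, $\Delta(x)=0$ and $\Delta'=(h_i(x)-h_i)/\phi$. On $(0,x)$ the derivative is either negative throughout, or first positive and then negative, and it is negative on $[\hat z_i,x)$. This proves part 2.

If $x=\beta_i$ then $\Delta'$ vanishes at some point of $(0,\hat z_i)$, by Rolle's theorem. Hence $h_i(\beta_i)>h_i(0)$. ∎

All our comparisons use one family of processes. Given $i$, $x>0$ and constants $B=(B_j)_{j\ne i}$, let $M^{x,B}$ be the process in (2) with
$$f_i=T_i^x\text{ on }[0,x],\qquad f_i=\mathcal G_i\text{ on }[x,\infty),\qquad f_j=a_i(x)\phi+B_j\psi\quad(j\ne i).$$
Its finite variation part is
$$\frac{h_i'(Z_t)}{2(1+t)^{3/2}}\,\mathbb I_{\{\Theta_t=i,\,Z_t>x\}}\,dt+\frac{\mu}{1+t}\,dL_t,\qquad \mu=p_ih_i(x)+\sum_{j\ne i}p_jB_j . \tag{4}$$

**Proposition 2.4.** A vector $b\in(0,\infty)^N$ defines a square-root SPNE if and only if $b_i\ge\beta_i$ and $F_i(b_i,b)=0$ for every $i$.

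*Proof.* Fix $i$. Let $M=M^{b_i,B}$ with $B_j=B^i_j(b_i,b_j)$, so that $\mu=F_i(b_i,b)$.

Suppose the conditions hold. If a subgame starts in a stopping region of an opponent there is nothing to prove. Otherwise, until an opponent stops, $M$ is bounded below and hence a supermartingale by (4). By Lemma 2.3, $\Pi_i\le M_\tau$ for every rule of Player $i$. If she uses $H_i^{b_i}$, then either she stops at once or $M$ is a bounded martingale up to $\tau$. In both cases $\Pi_i=M_\tau$, so this rule is optimal.

Conversely, suppose $b$ defines an SPNE. Let $\rho$ be the first visit to the vertex, and let Player $i$ use the threshold $x$. Apply (2) to functions $A\phi+C_j\psi$ which match her payoffs at the thresholds and satisfy $\sum_jp_jC_j=0$. Her expected payoff is then $A(x)/\sqrt{1+\rho}$, where
$$A(x)=\frac{p_i\mathcal G_i(x)/\phi(x)+y(x)\sum_{j\ne i}p_j\mathcal G^i_j(b_j)/\psi(b_j)}{p_i+y(x)\mathcal E_i(b)} .$$
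Differentiating,
$$A'(x)=\frac{p_iF_i(x,b)}{\phi(x)\,(p_i+y(x)\mathcal E_i(b))^2},$$
so $F_i(b_i,b)=0$.

It follows that $M$ gives her expected payoff in subgames which start on Ray $i$ below $b_i$. Comparison with immediate stopping yields $T_i^{b_i}\ge\mathcal G_i$ on $(0,b_i)$. Letting $z\downarrow0$ gives $a_i(b_i)\ge\mathcal G_i(0)$, that is, $b_i\ge\beta_i$. ∎

### 2.3 Bounds on an arbitrary equilibrium

In this subsection we fix an SPNE, with no restriction on its form. Inequalities between vectors are coordinatewise, and $[\ell,u]=\prod_j[\ell_j,u_j]$.

Call $x\in(0,\infty)$ a *ceiling for Player $i$* if $\tau_i^\rho\le H_i^x(\rho)$ almost surely in every subgame. A vector $u$ is a *ceiling* if each $u_i$ is a ceiling for Player $i$.

For $\ell\in(0,\infty)^N$ let $O_\ell$ be the open set consisting of the vertex and the points $(z,j)$ with $0<z<\ell_j$. Call $\ell$ a *floor* if, in every subgame, the game almost surely does not end with $(Z,\Theta)\in O_\ell$.

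A floor refers only to the outcomes of subgames. The next lemma shows that it also constrains the opponents after a deviation.

**Lemma 2.5.** If $\ell$ is a floor then, for all $j$ and $\rho$, $Z_{\tau_j^\rho}\ge\ell_j$ almost surely on $\{\tau_j^\rho<\infty\}$.

*Proof.* For rational $q\ge0$ let $\rho_q=\rho\vee q$, and let $\eta_q$ be the first time from $\rho_q$ onwards at which $(Z,\Theta)\notin O_\ell$. The subgame $\rho_q$ does not end before $\eta_q$, so $\Lambda^{j,\rho_q}=1$ before $\eta_q$.

By (3), the conditional law of $\tau_j^\rho$ given $\mathcal F_\infty$ puts no mass on $[\rho_q,\eta_q)$. Since $O_\ell$ is open, these countably many intervals cover all times $t\ge\rho$ at which $(Z_t,\Theta_t)\in O_\ell$. ∎

**Proposition 2.6.**

1. The vector $\hat b$ is a ceiling.
2. Let $\hat z\le\ell\le u$, where $\ell$ is a floor and $u$ is a ceiling. Suppose $x>\hat z_i$ and $F_i(x,d)\le0$ for all $d\in[\ell,u]$. Then $x\ge\beta_i$, and $x$ is a ceiling for Player $i$.
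3. Let $\ell\le u$, where $u$ is a ceiling and $\ell$ is a floor or the zero vector. Suppose that for every $i$ we have $x_i>\beta_i$ and $F_i(x_i,d)\ge0$ for all $d\in[\ell,u]\cap(0,\infty)^N$. Then $(x_1,\dots,x_N)$ is a floor.
4. If the SPNE avoids the vertex then $\hat z$ is a floor.

*Proof. Parts 1 and 2.* Consider a subgame with $\Theta_\rho=i$, and write $M=M^{x,B}$.

For part 1 take $x=\hat b_i$ and $B=0$. Then $\mu\le0$. On $[0,x]$ the function $T_i^x/\phi$ is non-increasing and ends at $\mathcal G_i(x)/\phi(x)\ge0$, so $M\ge0$. Assumption 1 and Lemma 2.3 give $\Pi_i\le M_\tau$ on $\{\tau<\infty\}$, whatever the players do.

For part 2 take $B_j=\max_{z\in[\ell_j,u_j]}B^i_j(x,z)$. Then $\mu=\max_{d\in[\ell,u]}F_i(x,d)\le0$. Here $\tau$ is finite, and unless $\tau=\rho$ the process $M$ is bounded on $[\rho,\tau]$. By Lemma 2.5, an opponent $j$ can end the game only with $Z\in[\ell_j,u_j]$, and Player $i$ does so only with $Z\ge\hat z_i$. Hence $\Pi_i\le M_\tau$ under the equilibrium rules.

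In both cases (4) and optional sampling give
$$\mathbb E[\Pi_i+J\mid\mathcal F_\rho]\le M_\rho,\qquad J=\int_\rho^\tau\frac{|h_i'(Z_t)|}{2(1+t)^{3/2}}\mathbb I_{\{\Theta_t=i,\,Z_t>x\}}\,dt. \tag{5}$$

Given any subgame $\rho_0$, take $\rho=H_i^x(\rho_0)$. Player $i$ can obtain $M_\rho$ by stopping at once, so $J=0$. By (P2), $\tau=\rho$. Only Player $i$ can stop on Ray $i$, so $\Lambda_\rho^{i,\rho}=0$, and (3) gives $\tau_i^{\rho_0}\le\rho$. Thus $x$ is a ceiling for Player $i$.

Next let $\rho$ be the first visit to $(z,i)$, where $0<z<x$. Comparing (5) with immediate stopping gives $\mathcal G_i(z)\le T_i^x(z)$. Letting $z\downarrow0$ we obtain $x\ge\beta_i$.

*Part 3.* Fix $i$. Let $B_j$ be the infimum of $B^i_j(x_i,z)$ over $z\in[\ell_j,u_j]\cap(0,\infty)$. By hypothesis these infima are finite and $\mu\ge0$. We have $f_j\le\mathcal G^i_j$ on $[\ell_j,u_j]$, where if $\ell_j=0$ the inequality at zero follows by taking a limit.

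In a subgame with equilibrium rules $(\tau_j)$, put
$$\sigma=\min_{j\ne i}\tau_j,\qquad E=\{\tau_i\le\sigma,\ Z_{\tau_i}<x_i\}.$$
Let Player $i$ deviate to $\tau_i'=H_i^{x_i}(\tau_i)$. Outside $E$ her payoff is unchanged.

On $E$, the process $M=M^{x_i,B}$ is a bounded submartingale from $\tau_i$ to $\tau_i'\wedge\sigma$. By Lemma 2.5 and the ceiling, her new payoff is at least $M_{\tau_i'\wedge\sigma}$. By Lemma 2.3, her old payoff is strictly less than $M_{\tau_i}$. The deviation is therefore profitable unless $\mathbb P(E)=0$. As $i$ was arbitrary, $(x_1,\dots,x_N)$ is a floor.

*Part 4.* Let $\varepsilon>0$. On the event that Player $i$ ends the game with $\varepsilon<Z<\hat z_i$, let her wait instead until $Z$ leaves this interval. No opponent can stop in the meantime, and $\mathcal G_i(Z_t)/\sqrt{1+t}$ is bounded with strictly positive drift. So the event is null. Now let $\varepsilon\downarrow0$. ∎

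### 2.4 Existence and location of subgame-perfect Nash equilibria

Let $\Phi_i(d)$ denote the root of $F_i(\cdot,d)$ in $[\hat z_i,\infty)$, when there is one. By Lemma 2.3 it is unique, and it is continuous on its domain.

**Theorem 2.7.** Suppose Assumption 1 holds.

(a) Suppose that $c\ge\beta$, and that $F_i(c_i,d)\ge0$ for all $i$ and all $d\ge c$. Then there is a square-root SPNE with $b\ge c$.

(b) Suppose that, for every $i$, $c_i>\beta_i$ and $F_i(c_i,d)\ge0$ for all $d\in(0,\infty)^N$. Put $\mathbb D_0=[c,\hat b]$ and $\mathbb D_{n+1}=\prod_i\Phi_i(\mathbb D_n)$. These boxes decrease to a box $[\ell,u]$ such that
$$\ell_i=\min_{[\ell,u]}\Phi_i,\qquad u_i=\max_{[\ell,u]}\Phi_i. \tag{6}$$
Every SPNE has floor $\ell$ and ceiling $u$. If $\ell=u$ then the game has exactly one SPNE.

*Proof.* (a) By Lemma 2.3, $c\le\hat b$ and $\Phi$ maps $[c,\hat b]$ continuously into itself. Brouwer's theorem gives a fixed point, and Proposition 2.4 applies.

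(b) Since $\mathbb D_1\subset\mathbb D_0$, the boxes decrease, and (6) follows by compactness.

Fix an SPNE. By parts 1 and 3 of Proposition 2.6, $\hat b$ is a ceiling and $c$ is a floor. Write $\mathbb D_n=[\ell^n,u^n]$. For $d\in\mathbb D_n$ we have
$$F_i(\ell_i^{n+1},d)\ge0\ge F_i(u_i^{n+1},d).$$
By induction, using parts 2 and 3 of the same proposition, each $\ell^n$ is a floor and each $u^n$ is a ceiling. Both properties pass to the limit, the second by (P2).

If $\ell=u$, Lemma 2.5 and the ceiling give $\tau_j^\rho=H_j^{u_j}(\rho)$ for all $j$ and $\rho$. An SPNE exists by (a). ∎

**Remark 2.8.** Part (a) contains [12, Theorem 3.8]. For their function $\Gamma$, the difference $h_i-\Gamma$ is a positive multiple of $F_i$. The last of their hypotheses therefore says that $F_i(0,d)>0$ for all $d\in(0,\infty)^N$. By Lemma 2.3,
$$F_i(\beta_i,d)=F_i(0,d)+p_i\big(h_i(\beta_i)-h_i(0)\big)>F_i(0,d), \tag{7}$$
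so we may take $c=\beta$. Part (a) does not require monotone rewards or negative payoffs for the opponents, and it places no condition on small thresholds $d$.

## 3 Existence and uniqueness for all penalties

### 3.1 The payoffs

We now separate the penalties from the payoffs. Define
$$m(z)=z/\psi(z),\qquad \xi(z)=\big(z^2y(z)\big)^{1/3}.$$
Since $\psi(z)/z=\sum_{n\ge0}z^{2n}/(2n+1)!!$, the function $m$ decreases strictly from $1$ to $0$. Note that $zy'/y=m$.

**Assumption 2.** We have $\mathcal G^i_j=U^i_j-\alpha_i\delta_{ij}$, where $\alpha\in(0,\infty)^N$, $U^i_j\in C^1[0,\infty)$ and $U^i_j(0)=0$. With $Q^i_j=(U^i_j)'(0)$:

1. $U^i_i$ is $C^2$ and non-decreasing, $Q^i_i>0$, and $\kappa_i(z)=-(\mathcal AU^i_i)(z)/z$ is positive and non-decreasing on $(0,\infty)$.
2. For $j\ne i$ we have $U^i_j\le0$. The function $\nu^i_j=U^i_j/\psi-Q^i_j$ is non-decreasing, and $\nu^i_j/\xi^2$ is non-increasing.

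We show in Section 3.4 that all linear games satisfy this assumption, which is in force from now on. Note that $\nu^i_j(0+)=0$, so $\nu^i_j\ge0$. Define $s_i$ as in (1), and set
$$K_i(z)=\int_0^zv\kappa_i(v)\,dv,\qquad a_i^0(z)=\int_0^zv\kappa_i(v)y(v)\,dv,\qquad \chi(z)=\frac1{\phi(z)}+zy(z).$$
Then $h_i(z)=Q^i_i+\alpha_iz-K_i(z)$ and $a_i=a_i^0-\alpha_i\chi$.

Let $\hat z_i$ solve $z\kappa_i(z)=\alpha_i$, and let $\hat b_i$ be the positive root of $h_i$. Both are continuous and increasing in $\alpha_i$. Since $Q^i_j\psi\le U^i_j\le0$ for $j\neq i$, Remark 2.2 shows that Assumption 1 holds. Moreover,
$$F_i(x,d)=p_ih_i(x)-a_i(x)\mathcal E_i(d)+\sum_{j\ne i}p_j\big(Q^i_j+\nu^i_j(d_j)\big). \tag{8}$$
Separating the terms in $\alpha_i$ gives
$$F_i(x,d)=F_i^0(x,d)+\alpha_i\big(p_ix+\chi(x)\mathcal E_i(d)\big), \tag{9}$$
where
$$F_i^0(x,d)=s_i-p_iK_i(x)-a_i^0(x)\mathcal E_i(d)+\sum_{j\ne i}p_j\nu^i_j(d_j).$$
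The function $F_i^0$ is decreasing in $x$, non-decreasing in $d$, and independent of $\alpha$. The set mentioned in the introduction is
$$\mathcal C=\{c\in(0,\infty)^N:\ F_i^0(c_i,c)\ge0\text{ for all }i\}.$$

### 3.2 Contraction of the best responses

The penalty can make $a_i$ negative, and then best responses need not be monotone. Nevertheless they contract in the scale $\xi$.

**Lemma 3.1.** On $(0,\infty)$, the function $y/\xi$ is decreasing, while $(K_i(z)-\alpha_iz)/\xi(z)^2$ and $a_i/\xi^3$ are strictly increasing.

*Proof.* We have $z\xi'/\xi=(2+m)/3$, which lies strictly between $\max(m,1/2)$ and $1$. Hence $y/\xi$ and $z/\xi^2$ are strictly decreasing, and $z/\xi$ is increasing. Also $K_i(z)/z^2=\int_0^1v\kappa_i(vz)\,dv$ is positive and non-decreasing. This proves the first two claims.

For the last, write
$$\frac{a_i(z)}{\xi(z)^3}=\int_0^1v\kappa_i(vz)\frac{y(vz)}{y(z)}\,dv-\alpha_i\Big(\frac1{\phi(z)z^2y(z)}+\frac1z\Big).$$
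The logarithmic derivative of $y(vz)/y(z)$ in $z$ is $(m(vz)-m(z))/z\ge0$, and the bracket is strictly decreasing. ∎

**Lemma 3.2.** Suppose (1) holds. Then the hypothesis of Theorem 2.7(b) holds for some $c$. Moreover, if $\lambda>1$ and $\lambda^{-1}\le\xi(d_j')/\xi(d_j)\le\lambda$ for all $j$, then
$$\xi(\Phi_i(d'))<\lambda\,\xi(\Phi_i(d))\qquad\text{for all }i.$$

*Proof.* We have $a_i(\beta_i)=-\alpha_i<0$ and $h_i(\beta_i)>Q^i_i$. Choose $c_i>\beta_i$ such that $a_i(c_i)\le0$ and $h_i(c_i)\ge Q^i_i$. Then (8) gives $F_i(c_i,d)\ge s_i\ge0$ for all $d$.

Let $x=\Phi_i(d)$ and $x'=\Phi_i(d')$, and suppose that the asserted inequality fails. Increasing $\lambda$ if necessary, we may assume that $\xi(x')=\lambda\xi(x)$. The equation $F_i(x,d)=0$ reads
$$p_i\big(K_i(x)-\alpha_ix\big)+a_i(x)\mathcal E_i(d)=s_i+\sum_{j\ne i}p_j\nu^i_j(d_j). \tag{10}$$
By Assumption 2, $\nu^i_j(d_j')\le\lambda^2\nu^i_j(d_j)$. Since $s_i\ge0$, the right side of (10) at $d'$ is at most $\lambda^2$ times its value at $d$.

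By Lemma 3.1,
$$K_i(x')-\alpha_ix'>\lambda^2\big(K_i(x)-\alpha_ix\big),\qquad \lambda^{-1}\le\mathcal E_i(d')/\mathcal E_i(d)\le\lambda .$$
If $a_i(x)\ge0$ then $a_i(x')\ge\lambda^3a_i(x)$, and hence $a_i(x')\mathcal E_i(d')\ge\lambda^2a_i(x)\mathcal E_i(d)$. If $a_i(x)<0$ then, as $x'>x>\hat z_i$,
$$a_i(x')\mathcal E_i(d')\ge a_i(x)\mathcal E_i(d')\ge\lambda a_i(x)\mathcal E_i(d)\ge\lambda^2a_i(x)\mathcal E_i(d).$$
In both cases the left side of (10) at $(x',d')$ strictly exceeds $\lambda^2$ times its value at $(x,d)$. This is a contradiction. ∎

### 3.3 Small penalties and the main theorem

Suppose that $s_k<0$ for some $k$. We consider penalties which are all small, with that of Player $k$ much smaller than the others. Let
$$\mathcal P_\varepsilon=\{\alpha\in(0,\varepsilon)^N:\ \alpha_k\,\mathcal E_k(\hat z)<|s_k|/2\}.$$
Since $\mathcal E_k(\hat z)$ is continuous in $\alpha$ and does not involve $\alpha_k$, this set is open and non-empty.

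Let $S_\alpha$ be the set of $u\ge\hat z$ such that, for each $i$, there is $d\in[\hat z,u]$ with $F_i(u_i,d)\ge0$. By Proposition 2.4, it contains the thresholds of every square-root SPNE.

**Lemma 3.3.** There are $\varepsilon>0$ and $0<\delta<C$ such that $S_\alpha\subset(\delta,C)^N$ for all $\alpha\in\mathcal P_\varepsilon$. If $\mathcal C=\emptyset$, then $\varepsilon$ can be chosen so that all these sets $S_\alpha$ are empty.

*Proof.* By Lemma 2.3, every $u\in S_\alpha$ satisfies $u\le\hat b$, and $\hat b$ is bounded for $\alpha\in(0,1)^N$. It is therefore enough to show that if $\alpha^n\in\mathcal P_{1/n}$, $u^n\in S_{\alpha^n}$ and $u^n\to u$ along a subsequence, then $u\in\mathcal C$. Below, $F_i$ and $a_i$ are computed with the penalties $\alpha^n$.

Suppose that $u=0$. By (9), for every $d\in[\hat z,u^n]$,
$$F_k(u_k^n,d)\le s_k+\sum_{j\ne k}p_j\nu^k_j(u_j^n)+\alpha_k^np_ku_k^n+\chi(u_k^n)\frac{|s_k|}2 .$$
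The right side tends to $s_k/2<0$, which contradicts $u^n\in S_{\alpha^n}$.

Hence $u_i>0$ for some $i$. For any such $i$ we have $a_i(u_i^n)\to a_i^0(u_i)>0$. For large $n$, (8) then shows that $F_i(u_i^n,\cdot)$ is non-decreasing, so that $F_i(u_i^n,u^n)\ge0$.

By (8) again, $\mathcal E_i(u^n)$ is bounded, and thus $u_j>0$ for every $j$. The preceding argument therefore applies to every $i$, and in the limit $F_i^0(u_i,u)\ge0$. ∎

**Theorem 3.4.** Fix $p$ and payoffs $(U^i_j)$ satisfying Assumption 2, and let the penalties $\alpha$ range over $(0,\infty)^N$.

**(I)** If $\min_is_i\ge0$ then for every $\alpha$ the game has exactly one SPNE, and it is a square-root SPNE.

**(II)** If $\min_is_i<0$ and $\mathcal C\ne\emptyset$ then for every $\alpha$ there is a square-root SPNE. For a non-empty open set of $\alpha$ there are at least two.

**(III)** If $\min_is_i<0$ and $\mathcal C=\emptyset$ then, for a non-empty open set of $\alpha$, there is no SPNE which avoids the vertex.

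Consequently, there is exactly one square-root SPNE for every $\alpha$ if and only if (1) holds. There is at least one for every $\alpha$ if and only if (1) holds or $\mathcal C\ne\emptyset$.

*Proof.* **(I)** By Lemma 3.2, Theorem 2.7(b) applies. Let $[\ell,u]$ be the limiting box, and choose $i$ to maximise $\lambda=\xi(u_i)/\xi(\ell_i)$. By (6), $\ell_i=\Phi_i(d)$ and $u_i=\Phi_i(d')$ for some $d,d'\in[\ell,u]$.

If $\lambda>1$ then Lemma 3.2 gives $\xi(u_i)<\lambda\xi(\ell_i)$, which is false. Hence $\ell=u$, and the SPNE is unique.

**(II), existence.** Take $c\in\mathcal C$, fix $\alpha$, and let $d\ge c$. By (9) and the monotonicity of $F_i^0$,
$$F_i(c_i,d)\ge F_i^0(c_i,c)\ge0 .$$
Using (7) as well,
$$F_i(\beta_i,d)>F_i(0,d)\ge F_i^0(0,d)\ge F_i^0(c_i,c)\ge0 .$$
So Theorem 2.7(a) applies to the vector with coordinates $\max(c_i,\beta_i)$.

**(II), multiplicity.** Take $\varepsilon,\delta,C$ from Lemma 3.3, and put $D=(\delta,C)^N$. Reduce $\varepsilon$ so that $\varepsilon(\chi(\delta)-1)<a_i^0(\delta)$ for all $i$. For $\alpha\in\mathcal P_\varepsilon$ we then have $a_i(\delta)>a_i(0)$, so that $\delta>\beta_i$.

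Write $\mathbf F^\alpha(b)=(F_i(b_i,b))_{1\le i\le N}$. By Proposition 2.4 and Lemma 3.3, the square-root SPNE are exactly the zeros of $\mathbf F^\alpha$ in $D$.

Any $b\in\overline D$ with $\mathbf F^\alpha(b)\ge0$ belongs to $S_\alpha$, and so lies in $D$. Thus, for $\theta\ge0$, the map $\mathbf F^\alpha-\theta(1,\dots,1)$ has no zero on $\partial D$. For large $\theta$ it has no zero in $\overline D$. By homotopy invariance of the Brouwer degree [7, Chapter 1], $\deg(\mathbf F^\alpha,D,0)=0$.

By (9), $\mathbf F_i^\alpha(b)=w_i(b)(\alpha_i-\Psi_i(b))$, where
$$w_i(b)=p_ib_i+\chi(b_i)\mathcal E_i(b)>0,\qquad \Psi_i(b)=-F_i^0(b_i,b)/w_i(b).$$
The map $\Psi$ is $C^1$ and does not depend on $\alpha$. By Sard's theorem, almost every $\alpha\in\mathcal P_\varepsilon$ is a regular value of $\Psi$.

For such $\alpha$, the zeros of $\mathbf F^\alpha$ in $D$ are non-degenerate and finite in number. Each contributes $\pm1$ to the degree, so their number is even. We have shown that it is positive, so it is at least two. By the inverse function theorem, two distinct zeros persist for all nearby penalties.

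**(III)** Choose $\varepsilon$ so that $S_\alpha=\emptyset$ for all $\alpha\in\mathcal P_\varepsilon$. Suppose that for one such $\alpha$ there is an SPNE which avoids the vertex. By Proposition 2.6, $\hat z$ is a floor and $u^0=\hat b$ is a ceiling.

Given a ceiling $u^n\ge\beta$, consider the function
$$x\mapsto\max_{d\in[\hat z,u^n]}F_i(x,d),\qquad x\ge\hat z_i .$$
It is continuous, strictly decreasing, and non-positive at $\hat b_i$. By part 2 of Proposition 2.6 it is positive on $(\hat z_i,\beta_i)$. Hence it has a unique root $u_i^{n+1}\in[\beta_i,\hat b_i]$, and by the same result $u^{n+1}$ is a ceiling.

Since $u^1\le u^0$, induction shows that $u^n$ decreases to a limit $u\ge\beta$. By compactness, for each $i$ there is $d\in[\hat z,u]$ with $F_i(u_i,d)=0$. Thus $u\in S_\alpha$, a contradiction.

The final assertions follow because the three cases are exhaustive and a square-root SPNE avoids the vertex. ∎

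**Remark 3.5.** Case (III) also rules out equilibria in arbitrary measurable thresholds, as in [12, Definition 2.3]. Such thresholds must be optimal from every starting point. By the proof of part 4 of Proposition 2.6, the threshold of Player $i$ is then at least $\hat z_i\sqrt{1+t}$ for all $t$, so the equilibrium avoids the vertex.

If stopping at the vertex is forbidden, case (III) says that for these penalties there is no SPNE at all.

### 3.4 An example with linear payoffs

Let $U^i_j(z)=Q^i_jz$, with $Q^i_i>0$ and $Q^i_j<0$ for $j\neq i$.

**Lemma 3.6.** These payoffs satisfy Assumption 2.

*Proof.* We have $\kappa_i=2Q^i_i$ and $\nu^i_j=|Q^i_j|(1-m)$. So it only remains to show that $(1-m)/\xi^2$ is non-increasing.

From $\psi'=z\psi+1$ we get $-zm'=m(z^2+m-1)$. The required inequality is therefore
$$m(z^2+m-1)\le\tfrac23(2+m)(1-m).$$
With $w=z^2$ and $P=1/m$, this is equivalent to $4P+1-5/P\ge3w$.

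The left side is increasing in $P$, and the power series for $\psi$ gives $P\ge P_0:=1+w/3+w^2/15$. Finally,
$$P_0(4P_0+1-3w)-5=\frac{w^2(10-5w+4w^2)}{225}\ge0. \qquad ∎$$

Thus the hypothesis of [12, Theorem 3.9] implies uniqueness among all SPNE. When $N=2$ this covers the asymmetric skew Brownian motion games of [12, Theorem 2.10].

Let $\omega(z)=2\int_0^zvy(v)\,dv$. For linear payoffs, $\mathcal C$ is the set of positive solutions of
$$p_iQ^i_i(1-c_i^2)\ \ge\ Q^i_i\,\omega(c_i)\sum_{j\ne i}\frac{p_j}{y(c_j)}+\sum_{j\ne i}p_j|Q^i_j|\,m(c_j),\qquad 1\le i\le N. \tag{11}$$
Put $r_i=\sum_{j\ne i}p_j|Q^i_j|/(p_iQ^i_i)$. Case (I) is then the case $\max_ir_i\le1$.

**Proposition 3.7.** Consider linear payoffs.

1. Suppose $\max_ir_i>1$. If $\min_ir_i\ge1$, or if $\max_ir_i\ge\psi(1)\approx1.41$, then the game is in case (III).
2. For every $r\in(1,\psi(1))$ there is a two-player game in case (II) with $\max_ir_i=r$.
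3. Suppose the payoffs are zero-sum apart from the penalties, so that $\sum_iQ^i_j=0$ for all $j$. Then the game is in case (I) if $s_i=0$ for all $i$, and in case (III) otherwise.
4. For a given $\alpha$, a square-root SPNE exists whenever
$$p_iQ^i_i+\sum_{j\ne i}p_jQ^i_j\,m(\alpha_j/Q^j_j)\ge0\qquad\text{for all }i.$$

*Proof.* We use the bound $m(z)\ge e^{-z^2/2}\ge1-z^2$.

1. Let $c\in\mathcal C$ and $\bar c=\max_jc_j$. By (11), $1-c_i^2>r_im(\bar c)$ for all $i$. Hence $\bar c<1$, and $r_i<1/m(1)=\psi(1)$ for all $i$. Choosing $i$ with $c_i=\bar c$ gives $r_i<1$. So $\mathcal C$ is empty under either hypothesis.

2. Set $r_2=r$. Choose $\gamma\in(0,1)$ with $r_2m(\gamma)<1$, and then choose $r_1\in(0,1-\gamma^2)$. Let $p_2=\epsilon^2$ and $Q^1_1=Q^2_2=1$, with the off-diagonal entries determined by $r_1$ and $r_2$. Take $c=(\gamma,\epsilon)$ and divide the $i$th inequality in (11) by $p_i$. Since $\omega(\epsilon)=O(\epsilon^3)$, the inequalities tend, as $\epsilon\downarrow0$, to $1-\gamma^2\ge r_1$ and $1\ge r_2m(\gamma)$. Both hold strictly, so $c\in\mathcal C$ for small $\epsilon$.

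3. Here $\sum_is_i=0$, so (1) holds only if every $s_i$ vanishes. If $c\in\mathcal C$, summing (11) over $i$ gives $\sum_jp_jQ^j_j(1-c_j^2-m(c_j))>0$, which is impossible.

4. Take $c_i=\alpha_i/Q^i_i$. Then $h_i(c_i)=Q^i_i$ and $a_i(c_i)=-Q^i_iy(c_i)\in(-\alpha_i,0)$, so $c_i>\beta_i$. For $d\ge c$, (8) shows that $F_i(c_i,d)$ is at least the left side of the stated inequality. Theorem 2.7(a) applies. ∎

Since $m(z)=O(ze^{-z^2/2})$ as $z\to\infty$, part 4 allows the payments to grow exponentially in the squares of the penalties.

**Remark 3.8.** Theorem 3.4 also covers non-linear games. For the reward we may take $U^i_i(z)=\sinh z$, for which $\kappa_i(z)=\cosh z$.

For the payments we may take $U^i_j=-qg$ with $q>0$, where $g\in C^1[0,\infty)$ and $g(z)/z$ is positive, convex and non-increasing, with limit $1$ at zero. Examples are $g(z)=\log(1+z)$ and $g(z)=1-e^{-z}$. Indeed, $\nu^i_j=q(1-m\,g/z)$ is non-decreasing, and
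$$\frac{\nu^i_j}{q\,\xi^2}=\frac{1-m}{\xi^2}+m\cdot\frac{1-g/z}{z}\cdot\frac{z}{\xi^2},$$
in which every factor is non-negative and non-increasing.
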